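# A polynomial-space switching rule that solves zero-sum stochastic games of perfect information in polynomially many improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan and Syed solve discounted stochastic games of perfect information by switching one action at a time, using only the knowledge of which switches are improvements. We give a deterministic rule with the same moves and the same information that never cycles and reaches an optimal pair in $O(mn^5\log m)$ switches. Here $n$ is the number of states with a choice and $m$ is the number of their actions. Neither the rule nor the bound depends on the payoffs, the transitions or the discount factor. The rule runs in polynomial space; we do not show that it runs in polynomial time. A second rule runs in polynomial time when the transitions and the discount factor are rational and known. A four-state example refutes the acyclicity conjecture of Raghavan and Syed.

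**Key words.** stochastic games – perfect information – policy improvement – switching rules – sign patterns

## 1. Introduction

A stochastic game (Shapley [1953]) has *perfect information* if in each state only one player has anything to choose. Such a game $\Gamma$ has finitely many states, each with an owner and a finite action set $A(t)$. When the owner of state $t$ chooses $a\in A(t)$, player II pays $r(a)$ to player I and the next state is drawn from a distribution $p(a)$. For $0\le\beta<1$, strategies $\pi,\rho$ and a starting state $t$, the discounted payoff is

$$\phi_\beta(\pi,\rho)(t)=E_t^{\pi,\rho}\sum_{k\ge0}\beta^k r(a_k). \tag{1.1}$$

There is always a pair $(f^*,g^*)$ of pure stationary strategies that is *optimal*, meaning that for all $\pi$ and $\rho$, in every coordinate,

$$\phi_\beta(\pi,g^*)\le\phi_\beta(f^*,g^*)\le\phi_\beta(f^*,\rho). \tag{1.2}$$

Raghavan and Syed [2003] find such a pair by *adjacent improvements*. An adjacent improvement switches the action in one state, to the strict advantage of its owner. Their algorithm takes the lexicographically first improvement, with priority for player I. Their main theorem says that it never cycles and ends at an optimal pair. The number of switches can be exponential already for Markov decision processes (Melekopoglou and Condon [1994]).

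Their rule never looks at the size of a payoff or a probability. Call a switching rule *ordinal* if it knows only the action sets, their owners, and which switches were improvements at the pairs visited so far. Some such restriction is needed for a count of switches to be meaningful, since a rule that reads the data can solve the game first and then walk to the answer.

Randomization gives subexponential bounds (Ludwig [1995]; see Zwick [2026] for a recent analysis). As far as we know, no polynomial bound has been proved for any ordinal rule, even with unlimited computation. Strategy iteration, which does use the numbers, is strongly polynomial for fixed $\beta$ (Hansen, Miltersen and Zwick [2013]). For unrestricted $\beta$, standard rules take exponentially many steps (Friedmann [2009], Qiao and Yao [2026]). Disser, Loho, Maat and Mosis [2025] prove superpolynomial lower bounds for whole classes of rules with limited information and memory.

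By a different method, OpenAI [2026] showed that games with rational data can be solved in time polynomial in their encoding length; see also Asadi, Chatterjee, Ibsen-Jensen and Totzke [2026]. The number of operations in that method grows with the number of digits in the data. Lu, Xiao and Fang [2026] remove this dependence when the number of random vertices is fixed.

Our main result, Theorem 1, replaces finite termination in the theorem of Raghavan and Syed by a polynomial bound. One ordinal rule, with the same priority for player I, solves every discounted game of perfect information in $O(mn^5\log m)$ adjacent improvements and never revisits a pair. Hence no superpolynomial lower bound on switches holds for the class of all ordinal rules.

The theorem bounds switches, and it does not give a strongly polynomial algorithm. Choosing a switch takes polynomial space, and our implementation takes exponential time. We obtain polynomial time only for a second rule, which is also told the rational transitions and discount factor, though not the payoffs (Theorem 2).

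**A description of the algorithm:**

The *pattern* of a game lists the improvements available at every pair of pure stationary strategies. A pattern can be exponentially long, but the logarithm of the number of patterns is polynomial. The algorithm works in rounds.

1. All patterns that fit the observations so far vote on the improvements at each pair. A pair with no majority is called doubtful.
2. The algorithm plans a short improving route to a doubtful pair, or to a pair that the majority believes optimal.
3. It follows this route until it reaches a doubtful pair, sees the majority proved wrong, or finds an optimal pair.

Every round but the last discards at least half of the voters. The difficulty is the existence of a short route, because the outcome of the vote need not be the pattern of any game. However, any two majorities have a voter in common. We show that the induction of Raghavan and Syed needs only facts about two pairs at a time, and that these facts also provide shortcuts through their exponentially long path.

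Majority voting is the halving method of learning theory (Littlestone [1988]). Hegedüs [1995] uses it to select queries, and Grigoriev [2000] halves sets of sign vectors of polynomials. Chen, Li and Yannakakis [2024] use an expensive halving step to approximate fixed points of contractions with few queries. Our count of patterns follows the argument of Foniok, Gärtner, Klaus and Sprecher [2014] for linear complementarity problems. Short paths to a sink, and conditions on two vertices at a time, are familiar from cube orientations (Stickney and Watson [1978], Szabó and Welzl [2001]). The new ingredient is Lemma 3, which makes halving possible when one may move only by adjacent improvements.

## 2. Perfect information games

Call a state a *decision state* if it has at least two actions. Number the decision states $1,\dots,n$, where $n\ge1$. The first $n_1$ belong to player I and the other $n_2=n-n_1$ to player II. We take the action sets to be disjoint and put

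$$A=A(1)\cup\dots\cup A(n),\qquad m=|A|,\qquad N=\prod_{t=1}^n|A(t)|\le m^n .$$

A pair of pure stationary strategies, briefly a *pair*, is identified with a set $\theta\subset A$ containing exactly one action $\theta(t)$ from each $A(t)$. For $a\in A(t)$, the pair $\theta[a]$ is obtained by replacing $\theta(t)$ with $a$.

The remaining states can be absorbed into the data. Suppose $a\in A$ is played at time $0$, and let $T\ge1$ be the time of the next visit to a decision state, possibly infinite. Let $R(a)$ be the expected discounted payoff before time $T$. Let $q(a,u)$ be the expectation of $\beta^T$ on the event that $T$ is finite and the state visited is $u$. Then

$$q(a,u)\ge0,\qquad \sum_{u=1}^n q(a,u)<1. \tag{2.1}$$

Any real arrays $(R,q)$ satisfying (2.1) will be called a *model*.

Given a model and a pair $\theta$, let $R_\theta$ be the vector with entries $R(\theta(t))$, and $Q_\theta$ the matrix with rows $q(\theta(t),\cdot)$. Put $v_\theta=(\mathrm{Id}-Q_\theta)^{-1}R_\theta$. For the model of $\Gamma$, this is $\phi_\beta(\theta)$ on the decision states. For $a\in A(t)$ define

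$$\Delta_\theta(a)=R(a)+\sum_u q(a,u)v_\theta(u)-v_\theta(t).$$

This is zero for $a\in\theta$. For a second pair $\eta$, write $\Delta_\theta(\eta)$ for the vector with entries $\Delta_\theta(\eta(t))$. Since $(\mathrm{Id}-Q_\eta)(v_\eta-v_\theta)=\Delta_\theta(\eta)$, we have

$$v_\eta-v_\theta=(\mathrm{Id}+Q_\eta+Q_\eta^2+\cdots)\,\Delta_\theta(\eta). \tag{2.2}$$

Let $D(\theta)$ consist of the actions of player I with $\Delta_\theta(a)>0$ and the actions of player II with $\Delta_\theta(a)<0$. This set is disjoint from $\theta$ and depends on $\theta$ only through $v_\theta$. The map $D$ is the *pattern* of the model. We write $\mathcal D$ for the finite set of patterns of all models with the given action sets and owners.

By (2.2), $v_{\theta[a]}-v_\theta$ is $\Delta_\theta(a)$ times a nonzero nonnegative vector. The payoffs at the other states of $\Gamma$ are fixed nondecreasing functions of $v_\theta$. So $\theta[a]$ is an adjacent improvement of $\theta$ exactly when $a\in D(\theta)$. If $D(\theta)=\emptyset$, then $\phi_\beta(\theta)$ solves Shapley's optimality equation and $\theta$ is optimal.

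A *box* is a set $X\subset A$ that meets every $A(t)$; it describes a subgame. A *sink* of $X$ is a pair $\theta\subset X$ with $D(\theta)\cap X=\emptyset$.

The next two lemmas are known in substance. The first is the monotonicity argument of Hoffman and Karp [1966], and the second recasts Lemmas 1 and 2 of Raghavan and Syed. Both hold in every model.

**Lemma 1.** *Consider a sequence of pairs in a box $X$ in which every step has the form $\theta\to\theta[a]$ with $a\in D(\theta)\cap X$. Suppose that player II switches only when $D(\theta)\cap X$ contains no action of player I. Then no pair occurs twice. In particular, every box has a sink.*

*Proof.* By (2.2), a switch of player I strictly increases $\sum_t v_\theta(t)$.

Let $\theta$ and $\eta$ be the pairs at which two consecutive switches of player II are made. The entries of $\Delta_\theta(\eta)$ are nonpositive at the states of player I, because he has no improvement in $X$ at $\theta$. At the states of player II they are zero, except for one negative entry. Hence $\sum_t v_\eta(t)<\sum_t v_\theta(t)$.

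If a pair occurred twice, the stretch between its occurrences could be repeated forever. This contradicts the first observation if the stretch has no switch of player II, and the second observation otherwise. Finally, a sequence that cannot be continued ends at a sink. □

**Lemma 2.** *Let $\theta$ and $\eta$ be pairs.*

*(a) If $D(\theta)\cap\eta=\emptyset$ and $D(\eta)\cap\theta=\emptyset$, then $D(\theta)=D(\eta)$.*

*(b) Suppose that $\theta$ is a sink of $X$, that $c\in D(\theta)\cap A(t)$, and that $\eta$ is a sink of $X'=(X\setminus A(t))\cup\{c\}$. Then $\eta$ is a sink of $X\cup\{c\}$.*

*Proof.* (a) Let $\zeta$ agree with $\eta$ at the states of player I and with $\theta$ at those of player II. Then $\Delta_\theta(\zeta)\le0\le\Delta_\eta(\zeta)$, so (2.2) gives $v_\eta\le v_\zeta\le v_\theta$. Exchanging $\theta$ and $\eta$ gives $v_\theta=v_\eta$, and therefore $D(\theta)=D(\eta)$.

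(b) By Lemma 1, $X\cup\{c\}$ has a sink $\omega$. If $\omega\subset X$, then (a) gives $D(\omega)=D(\theta)$, which is impossible because $c\in D(\theta)$. So $c\in\omega$, and $\omega$ is a sink of $X'$. Now (a) gives $D(\eta)=D(\omega)$, and this set misses $X\cup\{c\}$. □

## 3. Algorithm

A *forecast* is a map $M$, defined on some of the pairs, with the following property: for any two pairs in its domain, equal or not, some pattern agrees with $M$ at both. Pairs outside the domain are *doubtful*.

An *$M$-route* of length $k$ is a sequence of pairs $\theta_0,\dots,\theta_k$ such that for each $i<k$:

- $\theta_i$ is not doubtful;
- $\theta_{i+1}=\theta_i[a]$ for some $a\in M(\theta_i)$;
- this action $a$ belongs to player I whenever $M(\theta_i)$ contains an action of player I.

From now on $D$ denotes the unknown pattern of the game being solved. The algorithm observes $D(\theta)$ on arriving at $\theta$.

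**Algorithm:**

1. Start at any pair $\theta$.
2. If $D(\theta)=\emptyset$, stop.
3. Let $\mathcal V\subset\mathcal D$ be the set of patterns that agree with all observations made so far. If more than half of the members of $\mathcal V$ take the same value at a pair $\eta$, let $M(\eta)$ be that value. Otherwise $\eta$ is doubtful.
4. Choose a shortest $M$-route from $\theta$ to a pair $\eta$ that is doubtful or has $M(\eta)=\emptyset$. Break ties lexicographically.
5. Follow this route until it ends, or until a pair is reached at which $D$ differs from $M$. Call the current pair $\theta$ and go to step 2.

*Remark 1.* The set $\mathcal D$ depends only on the action sets and their owners, so the rule is ordinal. The map $M$ in step 3 is a forecast, because two strict majorities of $\mathcal V$ intersect.

The analysis rests on three lemmas, which are proved in Sections 4 and 5.

**Lemma 3.** *For every forecast $M$ and every pair $\theta$, some $M$-route of length at most $n^3+n$ leads from $\theta$ to a pair $\eta$ that is doubtful or has $M(\eta)=\emptyset$.*

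**Lemma 4.** $|\mathcal D|\le(11N)^{m(n+1)}$.

**Lemma 5.** *The route in step 4 can be computed from the record of observations in space polynomial in $m$ and the length of the record.*

**Theorem 1.** *For every discounted stochastic game of perfect information and every starting pair, the algorithm makes only adjacent improvements, gives priority to player I, and never visits a pair twice. It stops at an optimal pair after at most*

$$(n^3+n)\bigl(1+m(n+1)\log_2(11N)\bigr)=O(mn^5\log m)$$

*switches. Its switching rule is deterministic, ordinal, and computable in space polynomial in $m$.*

*Proof.* By Remark 1 and Lemma 3, the route in step 4 exists and has length at most $n^3+n$. At the start of a round, all members of $\mathcal V$ agree with $D$ at $\theta$. So $M(\theta)=D(\theta)\neq\emptyset$ and the route has positive length.

The algorithm leaves a pair only when $D$ and $M$ agree there. Thus every switch is a true improvement, and player II switches only when player I has no improvement. By Lemma 1 with $X=A$, no pair is repeated.

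Suppose that a round ends at $\eta$ and that $D(\eta)\ne\emptyset$. Then either $\eta$ is doubtful or $D(\eta)\ne M(\eta)$. In both cases at most half of the members of $\mathcal V$ take the value $D(\eta)$ at $\eta$. So in the next round $\mathcal V$ is at most half as large.

The true pattern $D$ always belongs to $\mathcal V$. Hence there are at most $1+\log_2|\mathcal D|$ rounds, and Lemma 4 gives the stated bound. The final pair has no improvement and is therefore optimal. The record of observations has length polynomial in $m$, so Lemma 5 gives the space bound. □

*Remark 2.* If arbitrary jumps are allowed, the algorithm may go directly to the end of each route. The same proof then shows that it suffices to observe $D$ at $O(mn^2\log m)$ pairs.

*Remark 3.* For fixed $n$, the bound of Theorem 1 is optimal up to the factor $\log m$. Let every action return to its own state, so that $D$ depends only on the ranking of the immediate payoffs within each state. An adversary declares the starting actions to be the worst for their owners, and each newly chosen action to be the worst of those not yet used in its state. Any deterministic ordinal rule then makes $m-n$ switches.

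## 4. Short routes in boxes

Fix a forecast $M$; in this section a route means an $M$-route. An *$M$-sink* of a box $X$ is a pair $\theta\subset X$ that is not doubtful and has $M(\theta)\cap X=\emptyset$.

Each statement in Lemma 2 involves the values of the pattern at only two pairs. Some pattern agrees with $M$ at both, so *Lemma 2 remains true with $M$ in place of $D$*, for pairs that are not doubtful. Likewise $M(\theta)\cap\theta=\emptyset$ whenever $M(\theta)$ is defined. A box need not have an $M$-sink.

A route *settles* a box $X$ if it stays in $X$ and ends at a doubtful pair or at an $M$-sink of $X$. For $0\le j\le n$ put

$$B_j(\theta)=A(1)\cup\dots\cup A(j)\cup\theta .$$

A box has *level $j$*, where $1\le j\le n$, if it contains $A(1),\dots,A(j-1)$ and exactly one action from each $A(t)$ with $t>j$.

We use two quantities, which are allowed to be infinite until they are bounded below.

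- $\ell_j$ is the least number such that, for every pair $\theta$, some route from $\theta$ of length at most $\ell_j$ settles $B_j(\theta)$.
- $d_j$ is the least number such that every box of level $j$ *that has an $M$-sink* can be settled from each of its pairs in at most $d_j$ steps.

Since $B_0(\theta)=\theta$, we have $\ell_0=0$. Since $B_n(\theta)=A$, Lemma 3 says that $\ell_n\le n^3+n$.

*Proof of Lemma 3.* We establish three inequalities.

**(i) $d_j\le j$ for $1\le j\le n_1$.**

Let $\omega$ be an $M$-sink of a box $X$ of level $j$, and start at any pair in $X$. As long as the current pair $\theta$ is not doubtful and $M(\theta)\cap\omega\ne\emptyset$, switch to an action of $M(\theta)\cap\omega$.

The pairs $\theta$ and $\omega$ can differ only in the states $1,\dots,j$. So each switch belongs to player I and removes one of at most $j$ disagreements. If the last pair $\theta$ is not doubtful, then $M(\theta)\cap\omega=\emptyset$ and $M(\omega)\cap\theta=\emptyset$. Lemma 2(a) gives $M(\theta)=M(\omega)$, so $\theta$ is an $M$-sink of $X$.

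**(ii) $\ell_j\le\ell_{j-1}+d_j+1$ for $1\le j\le n$.**

Fix $\theta$. If $B_{j-1}(\theta)$ has no $M$-sink, any route that settles it ends at a doubtful pair, and so also settles $B_j(\theta)$.

Otherwise choose a box $X$ that is maximal under inclusion subject to

$$B_{j-1}(\theta)\subset X\subset B_j(\theta),\qquad X\text{ has an }M\text{-sink}.$$

This box has level $j$, so we can settle it from $\theta$ in at most $d_j$ steps. If that route also settles $B_j(\theta)$, we are done. If not, it ends at an $M$-sink $\omega$ of $X$ such that $M(\omega)$ contains an action $c\in A(j)\setminus X$.

The switch to $c$ is permitted. If $j\le n_1$, then $c$ belongs to player I. If $j>n_1$, then $X$ contains all actions of player I, so $M(\omega)$ contains none of them. Make this switch, and then settle the box

$$B_{j-1}(\omega[c])=(X\setminus A(j))\cup\{c\}$$

in at most $\ell_{j-1}$ further steps.

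By Lemma 2(b), an $M$-sink of this box would be an $M$-sink of $X\cup\{c\}$, contrary to the maximality of $X$. So the route ends at a doubtful pair and settles $B_j(\theta)$.

Together, (i) and (ii) give

$$\ell_{n_1}\le n_1(n_1+3)/2. \tag{4.1}$$

**(iii) $d_j\le n^2$ for $n_1<j\le n$.**

Let $\omega$ be an $M$-sink of a box $X$ of level $j$. This box contains all actions of player I. Starting at any pair in $X$, repeat the following two operations.

First, from the current pair $\theta$, settle $B_{n_1}(\theta)\subset X$. If this box has an $M$-sink, (i) does so in at most $n_1$ steps; no step is needed when $n_1=0$. If it has none, use (4.1), in which case the route ends at a doubtful pair. Stop whenever a doubtful pair is reached.

Second, suppose that the pair $\eta$ reached is not doubtful. Then $M(\eta)$ contains no action of player I. If $M(\eta)\cap\omega=\emptyset$, Lemma 2(a) shows that $\eta$ is an $M$-sink of $X$, and we stop. Otherwise we switch to an action of $M(\eta)\cap\omega$. This is a permitted switch of player II.

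Each switch of player II makes one more of his states agree with $\omega$, and the first operation does not alter his actions. So he switches at most $n_2$ times. Each of these switches follows a stretch that ended at an $M$-sink, and such a stretch has length at most $n_1$. The final stretch has length at most $n_1(n_1+3)/2$. Since $n_2\ge1$, the total length is at most

$$n_2(n_1+1)+\frac{n_1(n_1+1)}2+n_1\;\le\; n_1n_2+n_2^2+n_1^2+n_1n_2=n^2 .$$

By (i) and (iii), $d_j\le n^2$ for all $j$. Summing (ii) gives $\ell_n\le n(n^2+1)$. □

## 5. Counting the patterns

We use two results about $K$ real polynomials of degree at most $d$ in $k$ variables.

**(W)** If $K\ge k$, the polynomials attain at most $(4edK/k)^k$ sign vectors in $\{-1,1\}^K$ (Warren [1968]).

**(R)** If the coefficients are integers of at most $L$ bits, the list of all sign vectors in $\{-1,0,1\}^K$ attained on $\mathbb R^k$ can be produced in work space polynomial in $k$, $\log(Kd)$ and $\log L$ (Renegar [1992]; see Koiran and Perifel [2009] for this formulation).

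Regard the $k=m(n+1)$ numbers $R(a)$ and $q(a,u)$ as variables. For a pair $\theta$ and an action $a\in A(t)$, put

$$h_{\theta,a}=\pm\det\begin{pmatrix}\mathrm{Id}-Q_\theta & R_\theta\\ e_t-q(a,\cdot) & R(a)\end{pmatrix}. \tag{5.1}$$

Here $e_t$ is the $t$-th unit row vector, and the sign is $+$ for player I and $-$ for player II. These are $K=mN$ polynomials of degree at most $d=n+1$.

In any model, the Schur complement formula gives

$$h_{\theta,a}=\pm\det(\mathrm{Id}-Q_\theta)\,\Delta_\theta(a).$$

By (2.1), $\det(\mathrm{Id}-xQ_\theta)$ has no zero for $0\le x\le1$. It equals $1$ at $x=0$, so it is positive at $x=1$. Therefore *$a$ is an improvement at $\theta$ exactly when $h_{\theta,a}>0$.*

*Proof of Lemma 4.* If $K<k$, then $|\mathcal D|\le2^K\le 2^k$ and we are done. Suppose $K\ge k$.

Choose one model for each pattern. Choose $\varepsilon>0$ smaller than every positive value that a polynomial $h_{\theta,a}$ takes at one of these finitely many models. The polynomials $h_{\theta,a}-\varepsilon$ do not vanish at the chosen models, and their signs determine the patterns. By (W),

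$$|\mathcal D|\le\left(\frac{4e(n+1)mN}{m(n+1)}\right)^{m(n+1)}\le(11N)^{m(n+1)}. \qquad\square$$

*Proof of Lemma 5.* Adjoin to the family (5.1) the polynomials $q(a,u)$ and $1-\sum_u q(a,u)$. Any coefficient of any member has polynomially many bits, and can be computed in polynomial space by expanding the determinant term by term.

By (R), any specified entry of the list of sign vectors can then be computed in space polynomial in $m$. The long input and output are not stored; their bits are recomputed when needed. An index into the list has polynomially many bits.

The signs of the adjoined polynomials tell whether an index represents a model. If it does, the other signs give its pattern. Call an index *active* if it represents a model, its pattern agrees with the record, and no earlier index represents a model with the same pattern. This can be tested in polynomial space by running through indices, pairs and actions.

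The active indices correspond bijectively to the members of $\mathcal V$. For a pair $\eta$ and each set $Z\subset A$ in turn, we count the active indices whose pattern takes the value $Z$ at $\eta$. This determines $M(\eta)$ or shows that $\eta$ is doubtful. Finally, by Lemma 3, the route is found by trying all sequences of at most $n^3+n$ actions, in order of length and then lexicographically. □

## 6. Two extensions

The first extension concerns the limiting average payoff

$$\phi(\pi,\rho)(t)=\liminf_{T\to\infty}\frac1T\,E_t^{\pi,\rho}\sum_{k<T}r(a_k).$$

Finite policy-improvement algorithms for this payoff are known; see Avrachenkov, Cottatellucci and Maggi [2012] and Akian, Cochet-Terrasson, Detournay and Gaubert [2012]. Call a switch a *Blackwell improvement* if it is an improvement for all $\beta$ sufficiently close to $1$.

**Corollary 1.** *If the algorithm observes Blackwell improvements, it stops without cycling, within the bound of Theorem 1. The final pair is optimal for all $\beta$ close to $1$ and for the limiting average payoff.*

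*Proof.* Each of the finitely many quantities $\Delta_\theta(a)$ is a rational function of $\beta$. So the pattern of $\Gamma$ is constant on some interval $(\beta_0,1)$, and it is this pattern that the algorithm observes. By Theorem 1, the final pair is optimal throughout that interval.

Each strategy of this pair is therefore Blackwell optimal in the Markov decision process obtained by fixing the other strategy. Hence it is average optimal in that process (Blackwell [1962], Derman [1970]), and the pair is a saddle point for $\phi$. □

The second extension gives the rule more information and achieves polynomial time. It uses the following result of OpenAI [2026], in the form proved by Lu, Xiao and Fang [2026, Lemma 4].

**(F)** Let $F:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm and given by an evaluation oracle. A point $x$ with $\|F(x)-x\|_\infty\le2^{-b}$ can be found in time polynomial in $n$ and $b$.

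It follows that a sink of any box in a rational model can be found in polynomial time. Scale $R$ so that the Shapley operator of the box maps $[-1,1]^n$ into itself. This operator is a contraction, and its fixed point is $v_\omega$ for any sink $\omega$. The nonzero numbers $\Delta_\omega(a)$ have polynomial encoding length. Thus, for a polynomially large $b$, every action that is best for its owner with respect to $x$ has $\Delta_\omega(a)=0$. By (2.2), a pair of such actions has the payoff vector $v_\omega$ and is a sink.

**Theorem 2.** *Suppose that the transition probabilities and $\beta$ are rational and known, with total encoding length $L$, while the payoffs are arbitrary unknown real numbers. There is a deterministic rule that observes only the sets $D(\theta)$, makes adjacent improvements without cycling, and reaches an optimal pair in time polynomial in $L$.*

*Proof.* Compute $q$ by solving linear equations. With $q$ fixed, each $h_{\theta,a}$ is a linear form in $R\in\mathbb R^m$ whose coefficients have polynomial length. Let $C$ be the polyhedron defined, over all pairs $\theta$ and actions $a$, by

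$$h_{\theta,a}(R)\ge1\ \text{ if }a\in D(\theta),\qquad h_{\theta,a}(R)\le0\ \text{ if }a\notin D(\theta). \tag{6.1}$$

It contains a positive multiple of the true vector $R$, so it is nonempty.

We *test* a rational vector $R'$ as follows. The pattern $D'$ of the model $(R',q)$ is a forecast without doubtful pairs. Apply the construction in part (iii) of the proof of Lemma 3 to the box $A$, or that in part (i) if $n_2=0$. It gives a $D'$-route of length at most $n^2$ from the current pair to a pair at which $D'$ is empty. The construction requires sinks of at most $n+2$ boxes, so by (F) it takes polynomial time.

Follow this route as long as $D$ and $D'$ agree at the current pair. If they agree throughout, we reach an optimal pair and stop. Otherwise we find $\theta$ and $a$ such that $a$ belongs to exactly one of $D(\theta)$ and $D'(\theta)$. The corresponding inequality in (6.1) is then known, and $R'$ violates it.

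Until an optimal pair is reached, the tests therefore act as a separation oracle for $C$. Given such an oracle, the ellipsoid method finds a point of a nonempty rational polyhedron in time polynomial in the dimension and in a bound on the length of each defining inequality. Full dimension is not required (Grötschel, Lovász and Schrijver [1988, Section 6.4]).

So, in polynomial time, either some test reaches an optimal pair or we obtain $R'\in C$. In the latter case $D'=D$, and one more test reaches an optimal pair. Every switch made is a true improvement and respects the priority of player I, so Lemma 1 excludes cycling. □

## 7. An example

Raghavan and Syed conjectured that no sequence of adjacent improvements can cycle, in whatever order the players move. If that were true, the priority of player I would be unnecessary. Condon [1993] showed that related procedures for simple stochastic games can fail. The following game refutes the conjecture itself.

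All transitions are deterministic, and state 4 is absorbing with payoff $0$.

| State | Owner | Action | Payoff | Next state |
|---|---|---|---|---|
| 1 | I | 1 | 0 | 4 |
| | | 2 | −1 | 3 |
| 2 | I | 1 | 0 | 3 |
| | | 2 | −2 | 4 |
| 3 | II | 1 | 0 | 1 |
| | | 2 | 1 | 2 |

Let $\sqrt{2/3}<\beta<1$ and put $\kappa=1/(1-\beta^2)$, so that $\beta\kappa>\beta^2\kappa>2$. We list six pairs by their actions in states 1, 2 and 3.

| Pair | Discounted payoffs in states 1, 2, 3 | Player who switches next |
|---|---|---|
| $(2,1;1)$ | $(-\kappa,\,-\beta^2\kappa,\,-\beta\kappa)$ | I |
| $(2,2;1)$ | $(-\kappa,\,-2,\,-\beta\kappa)$ | I |
| $(1,2;1)$ | $(0,\,-2,\,0)$ | II |
| $(1,2;2)$ | $(0,\,-2,\,1-2\beta)$ | I |
| $(1,1;2)$ | $(0,\,\beta\kappa,\,\kappa)$ | I |
| $(2,1;2)$ | $(\beta\kappa-1,\,\beta\kappa,\,\kappa)$ | II |

Each row is an adjacent improvement of the preceding row, and the first row is an adjacent improvement of the last. The cycle persists for all $\beta$ close to $1$, so it is also a cycle of Blackwell improvements. It does not contradict Lemma 1, because in the third row player II switches while player I still has an improvement in state 2.

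## 8. An open question

**Question.** Is there an ordinal rule that uses polynomially many switches and chooses each of them in polynomial time?

**Complexity issues.** The data of the game enter our algorithm only through the sets $D(\theta)$, and each of these is found by solving one linear system. By Theorem 1, every discounted game of perfect information can therefore be solved exactly with a number of arithmetic operations and comparisons on its data that is polynomial in the numbers of states and actions alone. All remaining work is a polynomial-space computation on the record of observed improvements.

Two consequences follow. First, the problem has algebraic computation trees of polynomial depth, so no superpolynomial lower bound can be proved in that model. Second, if $\mathrm{P}=\mathrm{PSPACE}$, the algorithm can be implemented in strongly polynomial time, since Gaussian elimination is strongly polynomial. A positive answer to the question would give a strongly polynomial algorithm unconditionally.
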